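# Small Consensus Does Not Imply Small Inequality: Wage Setting by Arbitrarily Small Blocs in a Hiring Market of Mean-Based Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

When firms share a wage-setting algorithm, its recommendations can become the market wage. How many firms does this take, and which wage results? We answer both questions in a version of the symmetric hiring market of Kamp and Fish, with random matching and endogenous outside options, in which each agent bargains by naming a single wage. A fraction $\alpha$ of the firms and a fraction $\beta$ of the candidates act as blocs. Everyone else is a mean-based learner, such as Follow the Regularized Leader, with a known vanishing error bound.

First, we show that the contest between the blocs has an exact long-run value from every initial condition. The value solves Rubinstein's bargaining equations with $(1-\alpha)^2$ and $(1-\beta)^2$ as discount factors. As the blocs shrink, only the ratio of their sizes matters, so there is no critical mass. Second, a small firm bloc that chooses where to recruit does best by concentrating on a smallest group, if all groups are equally organized. The resulting wage gap does not vanish with the blocs' sizes, even between identical groups. Third, for one group without outside options, we find the optimal speed at which a small bloc can move an established wage, including the leading constant.

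## 1 Introduction

Automated tools increasingly advise employers on what to pay. Work on their fairness usually traces unequal outcomes to unequal inputs, such as skills or training data. Kamp and Fish (2024) identified a different source: consensus about how to bargain. In their hiring market all agents have equal merit, yet a continuum of unequal wages is sustained at equilibrium. They also showed, in a simplified two-player game, that Follow the Regularized Leader (FTRL) can converge to unequal outcomes.

These results do not say what decides the wage. The equilibrium theorem permits many wages, including equal ones, and in the learning theorems the outcome is inherited from the initialization. Kamp and Fish suggest one mechanism informally: a price recommended by an algorithm becomes the market price once enough firms adopt it. This raises three questions. How many firms are enough? What happens if candidates coordinate too? Why would such an algorithm treat equal groups differently?

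We study these questions by placing two *blocs*, one of firms and one of candidates, in a market of learners. The members of a bloc follow a common recommendation. They have the same actions and payoffs as everyone else, and their partners cannot recognize them. Each agent's bargaining strategy is a single wage claim. The learners may use different algorithms, provided that they eventually choose claims that have done nearly best on average.

Section 3 solves this market. From any initial condition, each bloc has a schedule of recommendations, fixed in advance, that guarantees it a certain long-run wage. The two guarantees coincide (Theorem 1). They solve the equations of Rubinstein (1982), with the size of the opposing bloc in the role of impatience. For one group without outside options, the result extends to general concave bargaining frontiers and yields the weighted Nash solution (Theorem 2). For example, if 2% of firms and 1% of candidates coordinate, the wage is about one third of the surplus. It is still about one third if both blocs are a thousand times smaller.

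The same section derives discrimination from payoff maximization alone. A bloc's influence depends on its share of a group's negotiations, so it gains by concentrating on one group. When small blocs compete and all groups are equally organized, equal treatment is, in the limit, the firm bloc's worst choice (Theorem 4).

Section 4 studies speed, for one group without outside options. A fixed recommendation lowers the wage among exact best responders by only $O(\alpha)$. A moving recommendation lowers it by a constant factor in order $\alpha^{-1}\ln(1/\alpha)$ spans of the learners' memory, and nothing does so faster (Theorem 6).

Section 2 reviews earlier work. All proofs are in the appendix.

## 2 Related Work

### 2.1 Discrimination Among Agents of Equal Merit

Fish and Stark (2022) and Kamp and Fish (2024) construct discriminatory equilibria of bargaining markets. Kamp, Liebman, and Fish (2025) study last-iterate convergence of FTRL in two-player bargaining. Axtell, Epstein, and Young (2001) and Bruner (2019) find, largely by simulation, that unequal conventions and minority disadvantage can emerge by chance or from unequal interaction rates. Lang, Manove, and Dickens (2005) show that wage posting can amplify a slight discriminatory preference. In our model nobody has such a preference, and the gap does not depend on initial conditions.

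### 2.2 Selection of a Bargaining Outcome

The closest work is Young (1993). He shows that rare random mistakes by agents with finite samples select a weighted Nash solution, with weights set by sample sizes. The calculation that a fraction $\alpha$ of unusual offers can shift a best response $w$ by about $\alpha w$ comes from this literature. Agastya (1994) allows unclaimed surplus to be shared, Sáez-Martí and Weibull (1999) add agents who anticipate best responses, and Naidu, Hwang, and Bowles (2010) make the mistakes self-serving. These results describe stationary distributions of perturbed Markov chains. We solve a game between two strategic blocs, with guarantees that hold on every trajectory and for all bloc sizes.

Small amounts of commitment also determine the split between two fully rational bargainers (Abreu and Gul 2000; Tatur n.d.). Our iteration of upper and lower bounds is in the spirit of Shaked and Sutton (1984). The passage from Rubinstein's equations to the Nash solution follows Binmore, Rubinstein, and Wolinsky (1986).

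### 2.3 Influencing Learners

Mean-based learners were introduced by Braverman et al. (2018), and Deng, Schneider, and Sivan (2019) study optimal play against one of them. Adaptive learners discard iteratively dominated strategies (Milgrom and Roberts 1991; Nisan and Zerah 2026). That alone cannot select a wage here, since a continuum of wages are strict equilibria. Our blocs create the domination as they go, using equal-profit distributions of the kind familiar from Varian (1980).

Ellison (1997) asks when one rational player can overturn a convention among fictitious players. Models with two competing conventions find a positive critical mass (Xie et al. 2011; Centola et al. 2018). Hegselmann et al. (2014) control opinions through a moving agent, and Hardt et al. (2023) show that small collectives can influence a single classifier. We know of no earlier result giving the value or the speed of a contest between two minorities over a learned wage.

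## 3 Discriminatory Equilibria via Small Blocs

We first describe the market, then compute its value, and then apply the result to wage gaps.

### 3.1 The Market Model

Candidates belong to $K$ groups of equal merit. A firm meets group $k$ with probability $p_k>0$, and every match has surplus 1. In each round $t=1,2,\dots$, every agent names a *claim* in $[0,1]$. A candidate's claim is an *ask* $y$. A firm's claim is an *offer* $x$, chosen separately for each group.

A fair coin picks the proposer, who proposes its own claim. The responder accepts if this is at least as good as its own claim, and otherwise the proposer opts out. This is how two of the threat automata of Kamp and Fish (2024, Table 1) behave when each is set to a single wage. A match therefore succeeds exactly when $y\le x$.

We allow slightly more general payments. For a fixed $\sigma\in[\frac12,1]$, in a successful match the candidate receives $\sigma y+(1-\sigma)x$ and the firm pays $\sigma x+(1-\sigma)y$. The coin flip is the case $\sigma=\frac12$, and the demand game of Nash (1953) is the case $\sigma=1$. In a failed match both agents receive their outside options.

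**Scores and outside options.** Let $u_k^t(w)$ and $v_k^t(w)$ be the expected payoffs of claim $w$ in round $t$ to a candidate of group $k$ and to a firm facing that group. Fix weights $\omega_t>0$ with $\Omega_t=\sum_{r<t}\omega_r\to\infty$. For $t\ge2$, the *scores* are
$$U_k^t=\frac1{\Omega_t}\sum_{r<t}\omega_ru_k^r,\qquad V_k^t=\frac1{\Omega_t}\sum_{r<t}\omega_rv_k^r .$$
Equal weights give perfect memory, and growing weights discount the past. An agent who opts out values a new match at the best available score, reduced by a factor $\tau\in[0,1)$. The outside options of candidates and firms are thus
$$d_k^t=\tau\sup U_k^t,\qquad e^t=\tau\sum_kp_k\sup V_k^t .$$
In round 1 the claims are arbitrary and the outside options are arbitrary in $[0,\tau]$.

**Blocs.** A fraction $\alpha_k$ of the firms facing group $k$ belong to the firm bloc. A fraction $\beta_k$ of group $k$ belong to the candidate bloc. Each bloc chooses the distribution of its members' claims by any rule it likes. A *schedule* is a sequence of such choices fixed in advance. All other agents are *learners*.

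**Learners.** Fix a sequence $\gamma_t\downarrow0$, known to the blocs. A *menu* for round $t$ is a finite subset of $[0,1]$ that contains 0 and 1 and has gaps of at most $\gamma_t$. A claim is *rational* in round $t$ if it lies in some menu in which no claim outscores it by more than $\gamma_t$. We assume only that the learners are *mean-based*: in each round $t\ge2$, for each group and side, all but a fraction $\gamma_t$ of them make rational claims. With mixed strategies, fractions mean probability mass.

This covers fictitious play, and full-feedback FTRL on grids that become fine. Indeed, FTRL with learning rate $M_t$ and regularizer range $R_t$ falls short of the best grid score by at most $R_t/(M_t\Omega_t)$ in expectation. If this tends to zero, Markov's inequality lets us take any $\gamma_t$ above both the mesh and $\sqrt{R_t/(M_t\Omega_t)}$.

### 3.2 The Value of the Market

Put $\delta_k=(1-\alpha_k)^{1/\sigma}$ and $\rho_k=(1-\beta_k)^{1/\sigma}$, and consider the linear system
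$$
\begin{aligned}
y_k-d_k&=\delta_k(x_k-d_k), & d_k&=\tau\big(\alpha_kd_k+(1-\alpha_k)x_k\big),\\
1-x_k-e&=\rho_k(1-y_k-e), & e&=\tau\sum_kp_k\big(\beta_ke+(1-\beta_k)(1-y_k)\big).
\end{aligned}\tag{1}
$$
The equations on the left are Rubinstein's, with discount factors $\delta_k$ and $\rho_k$.

**Theorem 1.** *Let $\alpha_k,\beta_k\in(0,1)$ for all $k$. Then (1) has a unique solution, and it satisfies $0\le d_k^*<y_k^*<x_k^*<1-e^*\le1$. Each bloc has a schedule such that the following hold for all mean-based learners and all initial conditions.*

*(a) Suppose the firm bloc follows its schedule. Whatever the candidate bloc does, for every $\zeta>0$ and all large $t$, rational asks for group $k$ are at most $y_k^*+\zeta$ and rational offers are at most $x_k^*+\zeta$.*

*(b) Suppose the candidate bloc follows its schedule. Whatever the firm bloc does, for every $\zeta>0$ and all large $t$, these claims are at least $y_k^*-\zeta$ and $x_k^*-\zeta$, respectively.*

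*(c) If both follow their schedules, the distributions of claims converge weakly to a Nash equilibrium of the claim game with outside options $d_k^*,e^*$. The average payoffs of learners and of bloc members both converge to*
$$u_k^*=\alpha_kd_k^*+(1-\alpha_k)x_k^*\ \text{ for candidates},\qquad v_k^*=\beta_ke^*+(1-\beta_k)(1-y_k^*)\ \text{ for firms}.$$
*Neither bloc can raise its members' limiting payoff by deviating.*

*Part (a) also holds if some $\beta_k=0$, and then $x_k^*=y_k^*=0$.*

The idea is clearest when $\sigma=1$ and $\tau=0$. Suppose that learning firms offer at most $x$, and let the bloc offer slightly more than $y=(1-\alpha)x$. A candidate who asks for more than the bloc offers loses the bloc's jobs, and the higher wage elsewhere cannot make up for them. So asks fall to about $y$. Offering $y$ now earns a firm about $(1-\beta)(1-y)$ or more, so offers fall to about $1-(1-\beta)(1-y)$ or less. The bloc repeats this step until it reaches the fixed point. When $\sigma<1$, the bloc must spread its offers over an interval to attain the exact value.

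The result extends beyond linear utility. Let a wage $w$ give utility $w$ to the candidate and $\psi(w)$ to the firm, so that a successful match gives the firm $\sigma\psi(x)+(1-\sigma)\psi(y)$.

**Theorem 2.** *Let $K=1$, $\tau=0$ and $\alpha,\beta\in(0,1)$, and let $\psi$ be a concave decreasing bijection of $[0,1]$. The equations $y=\delta x$ and $\psi(x)=\rho\,\psi(y)$ have a unique solution $(x^*,y^*)$, for which parts (a) and (b) of Theorem 1 hold. Moreover, $x^*-y^*\le2\alpha$, and the interval $(y^*,x^*)$ contains the weighted Nash solution*
$$\arg\max_w\ w^{-\ln(1-\beta)}\,\psi(w)^{-\ln(1-\alpha)}.$$

### 3.3 Disparity at Equilibrium

We return to linear utility and let the blocs shrink.

**Corollary 3.** *Let $\alpha_k=\varepsilon a_k$ and $\beta_k=\varepsilon b_k$ with $a_k,b_k>0$. As $\varepsilon\to0$, both $x_k^*$ and $y_k^*$ tend to*
$$w_k=\frac{(1-\tau)\phi_k}{1-\tau\bar\phi},\qquad\text{where }\ \phi_k=\frac{b_k}{b_k+(1-\tau)a_k},\quad\bar\phi=\sum_lp_l\phi_l .$$
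*Every wage profile with $0<w_k<1-\tau(1-\sum_lp_lw_l)$ for all $k$ arises from some ratios $b_k/a_k$.*

These profiles include all the candidate payoffs in Theorem 1 of Kamp and Fish. Each is thus selected, from every initial condition, by a vanishing fraction of the market.

So far, a wage gap requires blocs whose sizes differ across groups. We now let the firm bloc choose. Fix $a,b,\Delta>0$ and $K\ge2$. All groups are equally organized, with $\beta_k=\varepsilon b$. The firm bloc starts with a share $\varepsilon a$ of each group's matches and can recruit a further $\varepsilon\Delta$ of all matches. It chooses an *allocation* $\alpha_k=\varepsilon a_k$ with
$$a_k\ge a,\qquad\sum_kp_k(a_k-a)=\Delta .$$
The blocs then play the equilibrium of Theorem 1(c). The firm bloc maximizes its members' limiting payoff per match, $\sum_kp_ka_kv_k^*/(a+\Delta)$.

**Theorem 4.** *As $\varepsilon\to0$, every limit point of optimal allocations puts all of $\Delta$ on a single group $k$ of smallest size. The limiting wage of that group, relative to any other group $l$, is*
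$$\frac{w_k}{w_l}=\frac{b+(1-\tau)a}{b+(1-\tau)(a+\Delta/p_k)}<1 .$$
*In the limit, the equal allocation is the unique worst choice for the bloc.*

For example, take two groups of equal size, with $\tau=0$ and $a=b=\Delta$. Nothing distinguishes the groups. Yet in the limit, every optimal allocation pays one group $\frac12$ and the other $\frac14$.

### 3.4 Discussion

Kamp and Fish show that a symmetric market admits discriminatory equilibria alongside fair ones. In Theorem 4, every optimal choice of a sufficiently small bloc is discriminatory. The bloc has no preference about groups. It targets a smallest one because a given number of recruits has the most influence there.

The outcome is also hard to detect from the members' conduct. By Theorem 1(c), their average regret vanishes, and in the limit each of their offers is a best response. When the blocs are small, those offers are within $O(\varepsilon)$ of what other firms pay the same group.

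## 4 The Speed of Wage Change

Theorem 1 concerns the long run. We now ask how quickly a bloc can move an established wage.

### 4.1 Simplified Market

Let $K=1$ and $\tau=0$, with linear utility. Before some round $t_0\ge2$, every agent claims $w_0\in(0,1)$. From then on we measure time by the *clock* $s_t=\ln(\Omega_t/\Omega_{t_0})$, and we assume $s_{t+1}-s_t\le1$. One unit of the clock is one span of the learners' memory. With equal weights, $s_t=\ln(t/t_0)+O(1)$. With $\omega_t=e^{t/m}$ and $t_0>m\ge2$, we have $s_t=(t-t_0)/m+O(1)$.

### 4.2 Fixed and Moving Recommendations

A small bloc that never changes its recommendation achieves little.

**Proposition 5.** *In the simplified market, let $\beta=0$ and let every learner maximize its score exactly. If the firm bloc plays one fixed distribution from round $t_0$ on, no learner ever claims less than $w_0-\frac{2\alpha}{\sigma(1-\alpha)}$.*

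With moving recommendations, the entire wage path has a value. Let $\alpha=\varepsilon a$ and $\beta=\varepsilon b$, where $a>0$, $b\ge0$ and $w_0>b/(a+b)$. Let $W$ solve
$$\sigma W'=b(1-W)-aW,\qquad W(0)=w_0,$$
and put $\theta_t=\varepsilon s_t/\ln(1/\varepsilon)$.

**Theorem 6.** *Fix $\Theta,\zeta>0$. In the simplified market, let $\varepsilon$ be sufficiently small and let $\gamma_t\le\varepsilon^2$ for $t\ge t_0$. Then:*

*(a) the firm bloc has a schedule that keeps every rational claim below $W(\theta_t)+\zeta$;*

*(b) the candidate bloc has a schedule that keeps every rational claim above $W(\theta_t)-\zeta$.*

*Each guarantee holds in all rounds $t\ge t_0$ with $\theta_t\le\Theta$, whatever the other bloc does. If $b=0$, the bound in (b) holds with no candidate bloc.*

In particular, the least clock time in which an unopposed bloc can lower the wage from $w_0$ to a fixed $w_1\in(0,w_0)$ is
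$$(1+o(1))\ \sigma\ln\frac{w_0}{w_1}\cdot\frac{\ln(1/\alpha)}{\alpha}\qquad(\alpha\to0).$$

### 4.3 Discussion

Each step lowers the wage by order $\alpha$. The bloc must then wait until firms give only weight of order $\alpha$ to the old asks, which takes clock time about $\ln(1/\alpha)$. With perfect memory, the number of rounds needed is therefore exponential in $\alpha^{-1}\ln(1/\alpha)$. With discounted memory it is nearly linear in $1/\alpha$. Tools that track recent market data make the wage much easier to move.

Three assumptions limit our conclusions. An agent's proposal and acceptance threshold are the same number, so the limits are Nash equilibria of the claim game, and we do not assert subgame perfection under alternating offers. Learners are mean-based, which not all no-regret algorithms are. Finally, matching is random, so learning firms cannot seek out the cheaper group. Whether directed search closes the gap in Theorem 4 remains open.

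## References

- Abreu, D., and Gul, F. 2000. Bargaining and reputation. *Econometrica* 68.
- Agastya, M. 1994. Perseverance, information and stochastically stable outcomes. Working paper.
- Axtell, R., Epstein, J., and Young, H. P. 2001. The emergence of classes in a multi-agent bargaining model. In *Social Dynamics*.
- Binmore, K., Rubinstein, A., and Wolinsky, A. 1986. The Nash bargaining solution in economic modelling. *RAND J. Econ.* 17.
- Braverman, M., Mao, J., Schneider, J., and Weinberg, S. M. 2018. Selling to a no-regret buyer. *EC*.
- Bruner, J. 2019. Minority (dis)advantage in population games. *Synthese* 196.
- Centola, D., Becker, J., Brackbill, D., and Baronchelli, A. 2018. Experimental evidence for tipping points in social convention. *Science* 360.
- Deng, Y., Schneider, J., and Sivan, B. 2019. Strategizing against no-regret learners. *NeurIPS*.
- Ellison, G. 1997. Learning from personal experience: One rational guy and the justification of myopia. *Games Econ. Behav.* 19.
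- Fish, B., and Stark, L. 2022. It's not fairness, and it's not fair. *EAAMO*.
- Hardt, M., Mazumdar, E., Mendler-Dünner, C., and Zrnic, T. 2023. Algorithmic collective action in machine learning. *ICML*.
- Hegselmann, R., König, S., Kurz, S., Niemann, C., and Rambau, J. 2014. Optimal opinion control: The campaign problem. arXiv:1410.8419.
- Kamp, S., and Fish, B. 2024. Equal merit does not imply equality. arXiv:2412.15162.
- Kamp, S., Liebman, R., and Fish, B. 2025. Last-iterate convergence of no-regret learning for equilibria in bargaining games. arXiv:2507.03150.
- Lang, K., Manove, M., and Dickens, W. 2005. Racial discrimination in labor markets with posted wage offers. *Amer. Econ. Rev.* 95.
- Milgrom, P., and Roberts, J. 1991. Adaptive and sophisticated learning in normal form games. *Games Econ. Behav.* 3.
- Naidu, S., Hwang, S.-H., and Bowles, S. 2010. Evolutionary bargaining with intentional idiosyncratic play. *Econ. Letters* 109.
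- Nash, J. 1953. Two-person cooperative games. *Econometrica* 21.
- Nisan, N., and Zerah, E. 2026. Domination-avoiding learning agents cannot collude. arXiv:2606.01275.
- Rubinstein, A. 1982. Perfect equilibrium in a bargaining model. *Econometrica* 50.
- Sáez-Martí, M., and Weibull, J. 1999. Clever agents in Young's evolutionary bargaining model. *J. Econ. Theory* 86.
- Shaked, A., and Sutton, J. 1984. Involuntary unemployment as a perfect equilibrium in a bargaining model. *Econometrica* 52.
- Tatur, T. n.d. Bargaining with weak precommitments. Working paper.
- Varian, H. 1980. A model of sales. *Amer. Econ. Rev.* 70.
- Xie, J., et al. 2011. Social consensus through the influence of committed minorities. arXiv:1102.3931.
- Young, H. P. 1993. An evolutionary model of bargaining. *J. Econ. Theory* 59.

## Appendix A: Section 3 Proofs

We first take the view of one agent, on either side, and measure all claims in that agent's utility. We call its own claim a *demand* and its partner's claim a *proposal*. With outside option $d$, a demand $w$ against a distribution $F$ of proposals earns
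$$u(w)=d+\int g(w,\xi)\,F(\mathrm d\xi),\qquad g(w,\xi)=\big(\sigma w+(1-\sigma)\xi-d\big)\mathbf 1\{w\le\xi\}.$$
Two facts are immediate.

- **(F1)** Both $u(w)$ and, for $w\le w'$, the difference $u(w')-u(w)$ are nondecreasing in $d$.
- **(F2)** If $d\le w\le w'$, then $u(w)\ge u(w')-(w'-w)$.

### A.1 The Influence of a Bloc in One Step

The first lemma shows that a bloc of size $\alpha$ can shrink the demanded surplus by nearly the factor $(1-\alpha)^{1/\sigma}$. The second shows that no bloc of that size can do more.

**Lemma 1.** *Let $0\le d<x\le1$, $z=d+(1-\alpha)^{1/\sigma}(x-d)$ and $z\le h<x$. Define a distribution $M$ on $[h,x]$ by*
$$1-\alpha+\alpha M[w,1]=S(w):=\Big(\frac{z-d}{w-d}\Big)^{\sigma}\qquad(h<w\le x).$$
*Put $\mu=(1-S(h))(h-d)$. Then $\mu\le h-z$, and $\mu>0$ if $h>z$. Suppose that $F=\alpha M+(1-\alpha)N$, where $N$ is supported on $[0,x]$, and that the outside option is at most $d$. Then*

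*(i) $\sup u\le\alpha d+(1-\alpha)x+\mu$;*

*(ii) $u(\hat w)-u(w)\ge\mu-(h-\hat w)$ whenever $d\le\hat w\le h<w$.*

*Proof.* The distribution $M$ exists because $S$ decreases from $S(h)\le1$ to $S(x)=1-\alpha$. The bound on $\mu$ follows from $r^\sigma\ge r$ on $[0,1]$. By (F1) and linearity, we may assume that the outside option is $d$ and that $N$ is a point mass at some $\xi\le x$.

First let $\xi=x$. For $h<w\le x$,
$$u(w)-d=(w-d)S(w)+(1-\sigma)\int_w^xS .$$
The derivative of this expression is $\sigma S+(w-d)S'=0$. So it equals its value at $x$, which is $R=(1-\alpha)(x-d)$. For $w>x$ we have $u(w)-d=0$. For $w\le h$ we have $u(w)-d=R+\mu-\sigma(h-w)$. This gives (i) and (ii).

Now let $\xi<x$. For (i), we have $g(w,\cdot)\le g(\max\{w,d\},\cdot)$, and the latter function is nondecreasing. So the bound for $\xi=x$ applies. For (ii) with $w\le x$, the difference $g(\hat w,\xi)-g(w,\xi)$ equals $-\sigma(w-\hat w)$ if $\xi\ge w$ and is nonnegative otherwise. So $\xi=x$ is again the worst case. For $w>x$, use $u(w)=d\le u(x)$. ∎

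**Lemma 2.** *Let the outside option be $d\in\mathbb R$, let $d<y<x$ with $x,y\in[0,1]$, and suppose $F[x,1]\ge q$. Then some $w'\in[y,x]$ satisfies*
$$u(w')-u(w)\ge q\,(y-d)^{1-\sigma}(x-d)^{\sigma}-(y-d)\qquad\text{for all }w\le y .$$
*The right side is positive exactly when $y-d<q^{1/\sigma}(x-d)$.*

*Proof.* Translate all utilities so that $d=0$. Let $Z$ be a random demand in $[y,x]$ with $\Pr(Z>r)=(y/r)^{1-\sigma}$ for $y\le r<x$. Fix $w\le y$ and put $D(\xi)=\mathbb E\,g(Z,\xi)-g(w,\xi)$.

If $\xi<y$, then $D(\xi)=-g(w,\xi)\ge-y$.

If $y\le\xi<x$, then
$$\mathbb E\,g(Z,\xi)=\int_y^\xi\big(\sigma r+(1-\sigma)\xi\big)(1-\sigma)y^{1-\sigma}r^{\sigma-2}\,\mathrm dr=(1-\sigma)(\xi-y).$$
Since $g(w,\xi)\le\sigma y+(1-\sigma)\xi$, again $D(\xi)\ge-y$.

If $\xi\ge x$, then $D(\xi)\ge\sigma(\mathbb EZ-y)=y^{1-\sigma}x^\sigma-y$.

Integrating against $F$ gives $\mathbb E\,u(Z)-u(w)\ge qy^{1-\sigma}x^\sigma-y$. Choose $w'\in[y,x]$ with $u(w')\ge\mathbb E\,u(Z)$. ∎

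### A.2 Lowering a Ceiling

Here $\psi$ is any decreasing bijection of $[0,1]$, and $\beta_k=0$ is allowed. To treat the two sides alike, we let the outside options be
$$d_k^t=\tau\sum_lP_{kl}\sup U_l^t,\qquad e_k^t=\tau\sum_lQ_{kl}\sup V_l^t$$
for arbitrary stochastic matrices $P$ and $Q$. Our market has $P=I$ and $Q_{kl}=p_l$.

A *ceiling* is a vector $c=(d_k,e_k,h_k,y_k,x_k)_{k\le K}$ that satisfies the following for every $k$, where $z_k=d_k+\delta_k(x_k-d_k)$:

- **(C1)** $d_k\ge0$ and $z_k<h_k<y_k<x_k\le1$;
- **(C2)** $0<\psi(x_k)-e_k<\rho_k(\psi(y_k)-e_k)$;
- **(C3)** $d_k>\tau\sum_lP_{kl}\big(\alpha_ld_l+(1-\alpha_l)x_l+h_l-z_l\big)$;
- **(C4)** $e_k<\tau\sum_lQ_{kl}\big(\beta_le_l+(1-\beta_l)\psi(y_l)\big)$.

Note that (C1) implies $d_k<z_k$. The firm bloc *enforces* $c$ by offering each group $k$ the distribution of Lemma 1 with parameters $(d_k,h_k,x_k)$. Round $t$ is *under* $c$ if, for all $k$, rational asks are at most $y_k$, rational offers are at most $x_k$, $d_k^t\le d_k$, and $e_k^t\ge e_k$.

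**Lemma 3.** *For every compact set $\mathcal C$ of ceilings there is $\eta\in(0,1)$ with the following property. Given $c\in\mathcal C$, call round $r$ good if $\gamma_r\le\eta$ and there is $c'\in\mathcal C$ with $\|c'-c\|_\infty\le\eta$ such that the bloc enforces $c'$ in round $r$ and that round is under $c'$. If $\gamma_t\le\eta$ and good rounds carry at least a fraction $1-\eta$ of the weight $\Omega_t$, then round $t$ is under $c$.*

*For the conclusion about asks, good rounds need only satisfy the bounds on offers and on the candidates' outside options.*

*Proof.* Write $o(1)$ for terms that vanish with $\eta$, uniformly on $\mathcal C$. By compactness, the strict inequalities (C1)–(C4) have uniform slack, and the numbers $\mu$ of Lemma 1 are at least some $\mu_0>0$. Payoffs lie in $[0,1]$, so rounds that are not good, and non-rational learners in good rounds, affect scores by $o(1)$. We drop the index $k$.

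*Asks.* Let $w>y$. Every menu contains some $\hat w\in[h-2\eta,h-\eta]$. For small $\eta$, each good round has $d'\le\hat w\le h'<w$. Lemma 1(ii) gives $U^t(\hat w)-U^t(w)\ge\mu_0-o(1)>\eta$. So $w$ is not rational.

*Candidates' outside options.* Lemma 1(i) gives $\sup U^t\le\alpha d+(1-\alpha)x+h-z+o(1)$ in every group. By (C3), $d^t\le d$.

*Offers.* Let $\bar v$ be a firm's payoff, with outside option $e-\eta$, against the weighted average distribution of asks in good rounds. At least a fraction $1-\beta-\eta$ of these asks are at most $y+\eta$. Apply Lemma 2 in the firm's utility, with $(d,y,x,q)$ replaced by
$$\big(e-\eta,\ \psi(x),\ \psi(y+\eta),\ 1-\beta-\eta\big).$$
By (C2), we obtain a wage $w'\le x$ with $\bar v(w')-\bar v(w)\ge\mu_1$ for all $w\ge x$, where $\mu_1>0$ depends only on $\mathcal C$.

Let $w>x$ lie in a menu, and let $w''$ be the smallest element of that menu with $w''\ge w'$. Then $w''\le w$. By uniform continuity and (C2), $\psi(w'')\ge\psi(w')-o(1)>e-\eta$. So (F2) gives $\bar v(w'')-\bar v(w)\ge\mu_1-o(1)$. The true outside options in good rounds are at least $e-\eta$, which by (F1) can only increase this difference. Hence $V^t(w'')-V^t(w)>\eta$, and $w$ is not rational.

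*Firms' outside options.* In a good round, the offer $y+\eta$ earns at least $\psi(y+\eta)$ in a fraction $1-\beta-\eta$ of matches, and at least $e-\eta$ in the rest. So $\sup V^t\ge\beta e+(1-\beta)\psi(y)-o(1)$ in every group. By (C4), $e^t\ge e$. ∎

**Lemma 4.** *Let $c(\lambda)$, $0<\lambda\le1$, be a continuous path of ceilings such that $c(1)$ has $x_k=1$, $d_k\ge\tau$ and $e_k\le0$ for all $k$. There is a fixed sequence $\lambda_t\to0$ such that, if the firm bloc enforces $c(\lambda_t)$ in each round $t$, every sufficiently late round $t$ is under $c(\lambda_t)$.*

*Proof.* Apply Lemma 3 to each compact set $c([2^{-i},2^{1-i}])$, $i\ge1$, and cut each of these intervals into finitely many sufficiently short steps. This gives ceilings $c_0=c_1=c(1),c_2,c_3,\dots$ whose parameters tend to zero. It also gives tolerances $\eta_j$, $j\ge1$, with which Lemma 3 applies to $c=c_j$ and $c'\in\{c_{j-1},c_j\}$.

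Let $T_0=1$. For $j\ge1$, choose $T_j$ so large that the rounds $r\in(T_{j-1},T_j)$ with $\gamma_r\le\eta_j$ carry at least a fraction $1-\eta_j$ of $\Omega_{T_j}$. This is possible because $\gamma_t\downarrow0$ and $\Omega_t\to\infty$. The bloc enforces $c_j$ during stage $j$, which consists of the rounds $T_j\le t<T_{j+1}$.

The bounds of $c(1)$ on offers and on outside options hold in every round. So the last sentence of Lemma 3 shows that all rounds of stage 1 are under $c_1$. For $j\ge2$, induction on $t$ and Lemma 3 show that all rounds of stage $j$ are under $c_j$. ∎

### A.3 Proof of Theorem 1

*Solving (1).* Put
$$A_k=\frac{(1-\tau)(1-\delta_k)}{1-\tau\alpha_k}\in(0,1),\qquad B_k=\frac1{\rho_k}-1,\qquad\Phi_k=\frac{B_k}{A_k+B_k}.$$
The first line of (1) says that $x_k-d_k=(1-\tau)x_k/(1-\tau\alpha_k)$ and $x_k-y_k=A_kx_k$. The lower left equation says that $x_k-y_k=B_k(1-e-x_k)$. Hence $x_k=\Phi_k(1-e)$. The last equation becomes $(1-\tau)e=\tau\Lambda(1-e)$, where
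$$\Lambda=\sum_kp_k(1-\beta_k)\big(1-(1-A_k)\Phi_k\big)\in(0,1].$$
So the solution is unique, and
$$1-e^*=\frac{1-\tau}{1-\tau+\tau\Lambda},\qquad x_k^*=\Phi_k(1-e^*),\qquad y_k^*=(1-A_k)x_k^*.\tag{2}$$
If $\beta_k>0$, then $0<\Phi_k<1$ and the stated inequalities follow. If $\beta_k=0$, then $x_k^*=y_k^*=d_k^*=0$.

*Part (a).* Let $c^*$ be this solution, with $h_k=y_k^*$ and $e_k=e^*$. It satisfies (C1)–(C4) with weak inequalities. For small $\nu>0$, define $c^\circ$ by
$$x_k=1,\quad d_k=\tfrac{1+\tau}2,\quad e_k=-\nu,\quad h_k=z_k+\nu,\quad y_k=z_k+2\nu .$$
Conditions (C1) and (C2) hold because $z_k<1$. The right side of (C3) is at most $\tau(1+\nu)$, and that of (C4) is at least $-\tau\nu$. So $c^\circ$ is a ceiling, for any $P$ and $Q$.

All the conditions are affine when $\psi(w)=1-w$. Therefore $c(\lambda)=\lambda c^\circ+(1-\lambda)c^*$ is a ceiling for $0<\lambda\le1$. Lemma 4 now gives (a).

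*Part (b).* Exchange the sides by writing each wage $w$ as $1-w$. This replaces $(x,y,d,e,\alpha,\beta,P,Q)$ by $(1-y,1-x,e,d,\beta,\alpha,Q,P)$. It preserves the form of the market in A.2 and of (1), so the proof of (a) applies.

*Part (c).* Under the firm bloc's schedule, Lemma 1(i) gives $\limsup_t\sup_wu_k^t(w)\le u_k^*$, whatever the candidate bloc does. Symmetrically, the candidate bloc's schedule gives $\limsup_t\sup_wv_k^t(w)\le v_k^*$. These inequalities bound the payoff from any deviation.

Suppose both schedules are followed. The ceilings in (a) and (b) force the outside options to converge to $d_k^*,e^*$. They also force the learners' offers and asks to converge in distribution to $x_k^*$ and $y_k^*$. Each bloc's distribution converges to that of Lemma 1 with $h=z$, which in wage units is an atomless distribution on $[y_k^*,x_k^*]$.

By the computation in Lemma 1, every ask in $[y_k^*,x_k^*]$ earns $u_k^*$ against the limiting offers, and no ask earns more. The same holds for firms, with $v_k^*$. So the limit is a Nash equilibrium.

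Finally, payoffs are discontinuous only where an offer equals an ask. This event has probability zero in the limit, because the only atoms are at $x_k^*\ne y_k^*$. Hence the average payoffs of learners and of bloc members converge to $u_k^*$ and $v_k^*$. ∎

### A.4 Proof of Theorem 2

By concavity, $\psi(\delta x)-\psi(x)$ is nondecreasing in $x$. It is positive for $x>0$, while $\psi(\delta x)$ is positive and strictly decreasing. So $\psi(x)/\psi(\delta x)$ decreases strictly from 1 to 0. It equals $\rho$ at a unique $x^*$ and is less than $\rho$ on $(x^*,1]$.

For $x\in(x^*,1]$, put $d=\nu$, $e=-\nu$, $h=z+\nu$ and $y=z+2\nu$. Since $\tau=0$ and $\psi(x)<\rho\psi(\delta x)$, this is a ceiling for all small $\nu>0$, locally uniformly in $x$. We can therefore choose $\nu$ as a continuous function of $x$ that tends to zero as $x\downarrow x^*$. Lemma 4 gives (a).

For (b), exchange the sides by writing $w$ as $\psi(w)$. The new frontier $\psi^{-1}$ is again concave and decreasing, and menu gaps still vanish by uniform continuity.

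By Bernoulli's inequality, $x^*-y^*\le1-\delta\le\alpha/\sigma\le2\alpha$. The logarithm $J$ of the Nash product is strictly concave, and
$$J(y^*)-J(x^*)=-\ln(1-\beta)\ln\delta+\ln(1-\alpha)\ln\rho=0 .$$
So its maximizer lies in $(y^*,x^*)$. ∎

### A.5 Proofs of Corollary 3 and Theorem 4

*Corollary 3.* As $\varepsilon\to0$, we have $A_k/\varepsilon\to(1-\tau)a_k/\sigma$ and $B_k/\varepsilon\to b_k/\sigma$. So $\Phi_k\to\phi_k$ and $\Lambda\to1-\bar\phi$, and (2) gives the formula. The convergence is uniform on compact sets of positive $a_k,b_k$.

Conversely, given a profile $w$, put $e=\tau(1-\sum_lp_lw_l)$. Choose the ratios so that $\phi_k=w_k/(1-e)\in(0,1)$. Then $1-\tau\bar\phi=(1-\tau)/(1-e)$, so the formula returns $w$. ∎

*Theorem 4.* The allocations form a simplex, on which $v_k^*\to1-w_k$ uniformly. So every limit point of optimal allocations minimizes $\sum_kp_ka_kw_k$. Since $(1-\tau)a_k\phi_k=b(1-\phi_k)$,
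$$\sum_kp_ka_kw_k=b\,\frac{1-\bar\phi}{1-\tau\bar\phi},$$
which is strictly decreasing in $\bar\phi$. The limit point therefore maximizes $\bar\phi=\sum_kp_k\varphi(a_k)$, where $\varphi(r)=b/(b+(1-\tau)r)$.

The function $\varphi$ is strictly convex. By Jensen's inequality, $\bar\phi$ is uniquely minimized by the equal allocation. It is maximized only at vertices of the simplex. At the vertex that favors recruiting in group $k$,
$$\bar\phi=\varphi(a)+\Delta\cdot\frac{\varphi(a+\Delta/p_k)-\varphi(a)}{\Delta/p_k}.$$
The secant slope is strictly increasing in $\Delta/p_k$, so the best vertices are those with smallest $p_k$. Finally, $w_k/w_l=\phi_k/\phi_l$. ∎

## Appendix B: Section 4 Proofs

Since $\tau=0$, a score is the payoff against the *empirical distribution* of the other side, that is, the weighted average of its past claims. For demands $w<w'$ in an agent's own utility,
$$w\,F[w,w')\ \le\ u(w)-u(w')+\sigma(w'-w)F[w',1]\ \le\ w'F[w,w').\tag{3}$$

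### B.1 Proof of Proposition 5

Let $M$ be the bloc's distribution. Let $m_t$ and $n_t$ be the infima of the learners' offers and asks before round $t$, so that $m_{t_0}=n_{t_0}=w_0$. The offer $w_0$ has positive score, so an optimal offer is at least $n_t$. By induction, $m_t\ge n_t$.

If an ask $w<m_t$ is optimal in round $t$, then (3) gives
$$0\le U^t(w)-U^t(m_t)\le\alpha M[w,m_t)-\sigma(1-\alpha)(m_t-w).$$
So whenever $n_{t+1}<n_t$, the interval $I_t=[n_{t+1},m_t)$ has length at most $\frac{\alpha}{\sigma(1-\alpha)}M(I_t)$. For any $T$, finitely many of these intervals cover $[n_T,w_0)$. A minimal subcover covers each point at most twice. Summing the lengths gives $w_0-n_T\le\frac{2\alpha}{\sigma(1-\alpha)}$. ∎

### B.2 Proof of Theorem 6

Put $\ell=\ln(1/\varepsilon)$, $A(w)=aw/\sigma$ and $B(w)=b(1-w)/\sigma$. Let $W_\kappa$ solve $W_\kappa'=B(W_\kappa)-A(W_\kappa)+\kappa$, with $W_\kappa=w_0$ at nonpositive times. Since $W'$ is negative on $[0,\Theta]$, we can fix $\eta>0$ so that, for $|\kappa|\le5\eta$, the function $W_\kappa$ is positive, has negative derivative, and is within $\zeta/2$ of $W$ on that interval. Asymptotic notation refers to $\varepsilon\to0$ and is uniform over the rounds considered.

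Set $s_r=0$ for $r<t_0$, and call $s_t-s_r$ the *age* of round $r$ in round $t$. We use three facts.

- Rounds of age at least $H$ carry at most a fraction $e^{1-H}$ of the weight. In particular, the mean age is $O(1)$.
- For $t_0\le t_1\le t$, the rounds before $t_1$ carry exactly a fraction $e^{-(s_t-s_{t_1})}$ of the weight.
- By (F2), a rational claim has a score within $2\varepsilon^2$ of the supremum.

Both parts are proved by induction on $t$. We write $s=s_t$. The claims made before $t_0$ satisfy all the bounds below.

**Part (a).** Define the nonincreasing functions
$$z(s)=W_{5\eta}(\varepsilon s/\ell),\qquad y(s)=z(s)+\eta\varepsilon,\qquad x(s)=z(s)+\varepsilon\big(A(z(s))-2\eta\big).$$
They satisfy $z<y<x$ and have Lipschitz constant $O(\varepsilon/\ell)$. The bloc offers $z(s_t)$ in round $t$. We show that rational asks are at most $y(s)$ and rational offers are at most $x(s)$, which implies (a). Below, $A$ and $B$ are evaluated at $z=z(s)$.

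*Asks.* Let $w>y(s)$, and let $F^r$ be the distribution of offers in round $r<t$. By (3),
$$u^r(z)-u^r(w)\ge zF^r[z,w)-\sigma(w-z)F^r[w,1].$$
If round $r$ has age at most $\sqrt\ell$, the bloc's offer lies in $[z,w)$, so the first term is at least $\alpha z=\sigma\varepsilon A$. In every round, the subtracted term is at most $\sigma(x(s_r)-z)+\varepsilon^2$, because $F^r[w,1]\le\varepsilon^2$ when $w>x(s_r)$. Averaging over rounds,
$$U^t(z)-U^t(w)\ge\sigma\varepsilon A-\sigma\varepsilon(A-2\eta)-o(\varepsilon)=2\sigma\eta\varepsilon-o(\varepsilon).$$
So $w$ is not rational.

*Offers.* Let $w>x(s)$, and put $y^\circ=y(s-\ell-\sqrt\ell)$. Rounds older than $\ell+\sqrt\ell$ have weight $o(\varepsilon)$, so the empirical mass of asks above $y^\circ$ is at most $\beta+o(\varepsilon)$. The differential equation gives $y^\circ-y(s)\le\varepsilon(A-B-5\eta)+o(\varepsilon)$. Hence $w-y^\circ\ge\varepsilon(B+2\eta)-o(\varepsilon)$. By (3) in the firm's utility,
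$$V^t(y^\circ)-V^t(w)\ge\sigma(w-y^\circ)(1-O(\varepsilon))-(1-y^\circ)(\beta+o(\varepsilon))\ge2\sigma\eta\varepsilon-o(\varepsilon).$$
So $w$ is not rational.

**Part (b).** Define the nonincreasing functions
$$f(s)=W_{-3\eta}(\varepsilon s/\ell),\qquad n(s)=f(s)-\varepsilon\big(A(f(s))+\eta\big).$$
The candidate bloc, if there is one, asks $f(s_t)$ in round $t$. Fix $c>0$ with $3c<\min\{W_{-3\eta}(\Theta),1-w_0\}$, and let $j_t=\lfloor2s_t/c\rfloor$. We prove three statements about rational claims in round $t$:

1. Asks are at most $w_0+7\varepsilon^2j_t$, and offers are at most $w_0+7\varepsilon^2(j_t+1)$.
2. Asks are at least $n(s)$.
3. Offers are at least $f(s)$.

The last two imply (b).

Note that $\varepsilon^2j_t=O(\varepsilon\ell)=o(1)$. By the induction hypothesis, the ask $f(s)$ and the offer $w_0+7\varepsilon^2j_t$ both score at least $2c$. Therefore, in round $t$ and in every earlier round from $t_0$ on,
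$$\text{each rational claim succeeds with empirical probability at least }c.\tag{4}$$

*Statement 1.* Past offers above $w_0+7\varepsilon^2j_t$ come from the firm bloc, from non-rational learners, or from rounds $r\ge t_0$ with $j_r=j_t$. These rounds have age less than $c/2$. So the total mass of such offers is at most $\alpha+\varepsilon^2+c/2<c$, and (4) gives the bound on asks.

The empirical mass of asks above $w_0+7\varepsilon^2j_t$ is at most $\varepsilon^2$. By (3), offering this wage beats any offer that is more than $7\varepsilon^2$ higher, by at least $\frac72\varepsilon^2(1-\varepsilon^2)-\varepsilon^2>2\varepsilon^2$. This gives the bound on offers.

*Statement 2.* The empirical mass of offers below $f=f(s)$ is at most $\alpha+\varepsilon^2$. For $w<n(s)$, (3) gives
$$U^t(f)-U^t(w)\ge\sigma(f-w)(1-\alpha-\varepsilon^2)-f\cdot(\alpha+\varepsilon^2)\ge\sigma\eta\varepsilon-o(\varepsilon).\tag{5}$$
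So $w$ is not rational.

*Statement 3.* Suppose an offer $w<f(s)$ is rational. Let $G$ be the empirical distribution of asks in round $t$. It gives mass at most $\varepsilon^2$ to asks below $n(s)$, so (4) forces $w\ge n(s)$. Thus $f(s)-w=O(\varepsilon)$. For any $w'>w$, (3) gives
$$V^t(w')-V^t(w)\ge(1-w')\,G(w,w']-\sigma(w'-w).\tag{6}$$
In each of three cases we find $w'$ for which the right side exceeds $2\varepsilon^2$, which is a contradiction. Put $H=\ell-\sqrt\ell$, so that $e^{-H}/\varepsilon\to\infty$. Below, $A$ and $B$ are evaluated at $f(s)$.

*Case 1: $s\le H$.* Take $w'=w_0$. Then $w'-w=O(\varepsilon)$, while the rounds before $t_0$ give $G(w,w']\ge e^{-H}$.

*Case 2: $s>H$ and $w\ge f(s)-\varepsilon(B-\eta)$.* This case is empty if $b=0$. Take $w'=f(s-\sqrt\ell)=f(s)+o(\varepsilon)$. The bloc's asks of age at most $\sqrt\ell$ lie in $(w,w']$, so $G(w,w']\ge\beta(1-o(1))$. The right side of (6) is then at least $\sigma\eta\varepsilon-o(\varepsilon)$.

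*Case 3: $s>H$ and $w<f(s)-\varepsilon(B-\eta)$.* Take
$$w'=f(s-H)=f(s)+\varepsilon(A-B+3\eta)+o(\varepsilon).$$
Then $n(s-H)=f(s)-\varepsilon(B-2\eta)+o(\varepsilon)>w$.

Let $t_1\in[t_0,t]$ be the first round in which some offer below $w'$ is rational. Such a round exists because $w$ is rational in round $t$. Statement 3 for earlier rounds gives $s_{t_1}>s-H$.

Before $t_1$, all rational offers are at least $w'$. So the computation (5), with $w'$ in place of $f$, shows that all rational asks before $t_1$ are at least $n(s-H)>w$. On the other hand, (4) applied in round $t_1$ shows that asks below $w'$ then have empirical mass at least $c$. After discarding the bloc and the non-rational learners, mass at least $c/2$ lies in $(w,w']$ in round $t_1$. Hence
$$G(w,w']\ge\frac c2\,e^{-(s-s_{t_1})}\ge\frac c2\,e^{-H}.$$
Since $w'-w=O(\varepsilon)$ and $1-w'\ge1-w_0$, the right side of (6) exceeds $2\varepsilon^2$.

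This completes the induction and the proof. ∎
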